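# Approximating Derivatives with Graph Neural Networks: One Index per Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) of order $k$ approximate exactly the continuous functions that are invariant under the $k$-dimensional Weisfeiler-Leman test ($k$-WL). Many applications, however, use derivatives of a network with respect to its input features, and this theorem says nothing about them. We determine, for all $k$ and $r$, which functions smooth GNNs of order $k$ approximate together with their first $r$ derivatives. The answer is no longer $k$-WL invariance, even for gradients. We then determine the cost of this gap. Order $k+r$ suffices for every $r$ times continuously differentiable $k$-WL-invariant function. For all $k\ge2$ and $r\ge1$, order $k+r-1$ does not suffice, even for polynomials of degree $r$. For message passing ($k=1$), the required order is $2$ for gradients, and $r$ or $r+1$ in general. The proofs treat GNNs as tensor language expressions and track the number of indices under differentiation.

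## 1 Introduction

A GNN is often used through its derivatives. Forces are gradients of a learned energy, scores are gradients of a learned log-density, and vibrational frequencies come from a Hessian. Sobolev training (Czarnecki et al., 2017) puts derivatives directly in the loss. For ordinary networks this raises no question of expressiveness, since multilayer perceptrons (MLPs) with smooth activations approximate functions together with their derivatives (Hornik et al., 1990).

**Values and derivatives.** For GNNs, the approximation theorems concern values only. They say that order $k$ approximates precisely the continuous $k$-WL-invariant functions (Azizian & Lelarge, 2021; Geerts & Reutter, 2022). We settle the corresponding problem for derivatives: *which functions can a GNN of order $k$ approximate in the $C^r$ norm, and what order is needed to obtain all $k$-WL-invariant ones?*

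A small example shows that the answer changes. On the disjoint union of a triangle and a square, let $f$ be the mean feature on the triangle minus the mean feature on the square. On all other graphs, let $f=0$. This function is $1$-WL-invariant, so message passing approximates it uniformly. Its partial derivatives are $1/3$ on the triangle and $-1/4$ on the square. At constant features, however, all seven partial derivatives of a smooth message-passing network are equal.

**Tensor languages.** Geerts & Reutter (2022) write GNNs as expressions in a tensor language and bound their separation power by counting indices. We apply their idea to Taylor coefficients, using two observations. First, the Taylor coefficients of an expression with $k+1$ indices are built from patterns of treewidth $k$, whatever smooth functions it uses. Second, perturbing the feature of one vertex is a substitution that uses one additional index.

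**Approximation and its cost.** The first observation leads to an exact description of the $C^r$ closure (Theorem 4.1). The second shows that order $k+r$ suffices (Theorem 4.3). The most involved result is that no index can be saved when $k\ge2$ (Theorem 4.4). For $k=1$ and $r\ge2$, our bounds differ by one.

**Related work.** The link between separation and approximation goes back to Chen et al. (2019), Keriven & Peyré (2019) and Azizian & Lelarge (2021). Recent work studies its dependence on depth (Pacini et al., 2025) and applies it to learning algorithms (Wittig et al., 2026). All of it concerns function values. Eitan et al. (2025) use derivatives of a GNN as features that increase separation power, whereas we ask which derivatives can be fitted. Generating all invariant polynomials, as in Maron et al. (2019), also gives access to derivatives, but at an order that grows with the graph. We know of no earlier characterization for $r\ge1$ at a fixed order. Section A credits the techniques we borrow.

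## 2 Background

Fix $n$, $\ell$ and a finite set of colors. Let $\mathcal G$ be any set of simple undirected vertex-colored graphs on $[n]=\{1,\dots,n\}$. An *input* is a pair $(G,X)$ with $G\in\mathcal G$ and features $X\in\mathbb R^{n\times\ell}$. The *label* of a vertex consists of its color and its row of $X$.

A real-valued function $f$ on inputs is $C^r$ if each $f(G,\cdot)$ is. For $\mathbf v\in[n]^j$ and $\mathbf c\in[\ell]^j$ we write
$$\partial_{\mathbf v,\mathbf c}f=\frac{\partial^jf}{\partial X_{v_1c_1}\cdots\partial X_{v_jc_j}}.$$
A class of functions *$C^r$-approximates* $f$ if, for every compact set of features and every $\varepsilon>0$, some member matches all derivatives of $f$ of order $0,\dots,r$ to within $\varepsilon$ on that set, for all $G$.

We use the folklore numbering of $k$-WL, in which $k$-WL corresponds to $k+1$ variables. A function is *$k$-WL-invariant* if it agrees on any two inputs that $k$-WL, started from the labels, does not distinguish.

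A *pattern* is a vertex-labelled graph $F$ with a tuple $\mathbf u\in V(F)^j$ of *points*, repetitions allowed. We write $\hom(F,\mathbf u;G,X,\mathbf v)$ for the number of maps $F\to G$ that preserve edges and labels and send $\mathbf u$ to $\mathbf v$. The treewidth of a pattern is that of $F$. In particular, the points need not share a bag.

## 3 Specifying Smooth GNNs

**Syntax and semantics.** We use the tensor language of Geerts & Reutter (2022), restricted to smooth functions:
$$\varphi::=\mathbf 1_{x=y}\mid E(x,y)\mid \mathsf C_a(x)\mid \mathsf X_c(x)\mid h(\varphi,\dots,\varphi)\mid\textstyle\sum_x\varphi .$$
Index variables range over vertices. The atoms test equality, test adjacency, test for color $a$, and read feature $c$. The function $h$ is any element of some $C^\infty(\mathbb R^p)$, which covers sums and products. An expression is *polynomial* if every $h$ in it is a polynomial. The fragment $\mathsf{TL}_{k+1}$ uses only the variables $x_1,\dots,x_{k+1}$, which may be reused.

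**$k$-MPNNs.** A *smooth $k$-MPNN*, or smooth GNN of order $k$, is an expression in $\mathsf{TL}_{k+1}$ without free variables. With smooth activations, this covers message passing with readout ($k=1$), folklore $k$-GNNs and $(k+1)$-IGNs (Geerts & Reutter, 2022).

Conversely, their $(k+1)$-dimensional GINs can evaluate any such expression, with one channel per subexpression. Each $h$ can be replaced by an MLP with a fixed smooth nonpolynomial activation, because these MLPs are dense in $C^r$ on compact sets (Pinkus, 1999, Theorem 4.1). Our upper bounds therefore also hold for a concrete architecture.

**Types.** For tuples of length $s\le k+1$, write $(G,X,\mathbf v)\equiv_k(H,Y,\mathbf w)$ if all expressions in $\mathsf{TL}_{k+1}$ with free variables among $x_1,\dots,x_s$ agree on the two sides. We call the equivalence classes *types*. Equivalence passes to subtuples and to reorderings.

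For $s\in\{0,1\}$, this relation is $k$-WL equivalence (Geerts & Reutter, 2022, Theorems 4.1 and 4.4). Every $k$-WL class of inputs is finite, because equivalent inputs have the same multiset of labels.

**Lemma 3.1.**
1. *For every $r$ and every finite set of inputs, each expression agrees there up to order $r$ with a polynomial expression in the same variables.*
2. *On a finite set of triples $(G,X,\mathbf v)$ with $|\mathbf v|=s\le k+1$, every function of the type is computed by an expression in $\mathsf{TL}_{k+1}$.*
3. *If $(G,X,\mathbf v)\equiv_k(H,Y,\mathbf w)$ and $|\mathbf v|\le k$, there is a bijection $\beta$ with $(G,X,\mathbf vu)\equiv_k(H,Y,\mathbf w\beta(u))$ for all $u$.*

**Expressions and patterns.** In a *weighted pattern*, each vertex $u$ carries a function $w_u$ of labels, smooth in the features. Its value at $(G,X,\mathbf v)$ is
$$\sum_{\pi}\ \prod_{u\in V(F)}w_u\bigl(\text{label of }\pi(u)\bigr),$$
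where $\pi$ ranges over the edge-preserving maps $F\to G$ with $\pi(\mathbf u)=\mathbf v$. On finitely many inputs, each $w_u$ is a linear combination of label indicators. The value is then a linear combination of counts $\hom(F,\mathbf u;\cdot)$ over labellings of $F$.

**Lemma 3.2.** *Every polynomial expression in $\mathsf{TL}_{k+1}$ is a linear combination of weighted patterns of treewidth at most $k$, with one point per free variable. Every weighted pattern of treewidth at most $k$ with at most one point is an expression in $\mathsf{TL}_{k+1}$.*

## 4 Approximation Power of Smooth Tensor Languages

### 4.1 The Closure

Our first result reduces approximation to a finite-dimensional linear condition on each $k$-WL class.

**Theorem 4.1.** *Let $k\ge1$, $r\ge0$, and let $f$ be $C^r$. The following are equivalent.*

*(a) Smooth $k$-MPNNs $C^r$-approximate $f$.*

*(b) For every $k$-WL class $\mathcal C$, every $0\le j\le r$ and every $\mathbf c\in[\ell]^j$, the function $(G,X,\mathbf v)\mapsto\partial_{\mathbf v,\mathbf c}f(G,X)$ on $\mathcal C\times[n]^j$ is a linear combination of counts $\hom(F,\mathbf u;G,X,\mathbf v)$ with $F$ of treewidth at most $k$.*

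For $r=0$ we recover the known theorem on values. For $r=1$ the condition can still be stated with the WL test.

**Corollary 4.2.** *Smooth $k$-MPNNs $C^1$-approximate a $C^1$ function $f$ if and only if $f$ is $k$-WL-invariant and, for each $c$, the derivative $\partial_{v,c}f(G,X)$ depends only on the $k$-WL type of $(G,X,v)$.*

### 4.2 Main Results

The example in the introduction shows that the condition on the gradient is not automatic. Additional indices remove such conditions.

**Theorem 4.3.** *Smooth $(k+r)$-MPNNs $C^r$-approximate every $k$-WL-invariant $C^r$ function.*

**Optimality of the number of indices.** In the next theorem, $\mathcal G$ contains all colored graphs on $[n]$, and $\ell=1$.

**Theorem 4.4.** *Let $m=k+r$ if $k\ge2$ and $r\ge1$, and let $m=r$ if $k=1$ and $r\ge2$. For suitable $n$ and colors, there are a $k$-WL-invariant function $f$ and a graph $G$ with these properties:*

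- *On each graph, $f$ is zero or a homogeneous polynomial of degree $r$.*
- *Every smooth $(m-1)$-MPNN misses some $r$-th derivative of $f$ at $(G,0)$ by at least $1/2$.*

Let $\operatorname{ord}(k,r)$ be the least order that $C^r$-approximates all $k$-WL-invariant $C^r$ functions, for all choices of $n$, $\ell$, colors and $\mathcal G$. The two theorems and the introductory example give the following.

**Corollary 4.5.** *For $k\ge2$ and $r\ge1$,*
$$\operatorname{ord}(k,r)=k+r .$$
*Moreover, $\operatorname{ord}(1,1)=2$, and $r\le\operatorname{ord}(1,r)\le r+1$ for $r\ge2$.*

## 5 Consequences for GNNs

We draw four conclusions. Section E supplies the details.

***1. Predicting a potential is as expressive as predicting its gradient directly.***

Let $V(G,X)\in\mathbb R^{n\times\ell}$ be a continuous field that is a gradient for each $G$. Suppose that expressions in $\mathsf{TL}_{k+1}$ with one free variable approximate it uniformly on compact sets. Then so do gradients of smooth $k$-MPNNs.

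***2. Universality for values at order $k$ gives universality for $r$ derivatives at order $k+r$.***

If $k$-WL separates all non-isomorphic inputs over $\mathcal G$, then Theorem 4.3 applies to every isomorphism-invariant $C^r$ function. For planar graphs one can take $k=3$ (Kiefer et al., 2019), so order $3+r$ suffices for every $n$.

***3. At too low an order, accurate values force large derivatives.***

Take $f$ and $m$ from Theorem 4.4. Suppose that a smooth $(m-1)$-MPNN $g$ is within $\varepsilon$ of $f$ on $[-1,1]^n$. Then $\|g-f\|_{C^{r+1}}\ge c\,\varepsilon^{-1/r}$, where $c>0$ depends only on $n$ and $r$. This holds for every width, depth and smooth activation.

***4. The obstruction occurs only at ties.***

If all vertices of an input have different types, then condition (b) holds on its class for every isomorphism-invariant $C^r$ function. Our lower bounds thus concern worst-case error, attained at inputs whose vertices WL cannot all tell apart.

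## 6 Conclusion

Counting indices determines which derivatives a smooth GNN can approximate. For $k\ge2$, each derivative of a $k$-WL-invariant target costs exactly one index in the worst case. We leave open whether $\operatorname{ord}(1,r)$ equals $r$ or $r+1$ for $r\ge2$. Derivatives with respect to edge weights are not treated here.

# Supplementary Material

## A Related Work, Continued

Describing a smooth closure through Taylor polynomials follows Whitney (1948) and Nachbin (1949). Their theorems do not apply directly: our class is not an ideal, and it does not separate all points and tangent directions. The gap we measure is a relative of the gap between separating and generating invariants (Derksen & Kemper, 2002).

Lemma 3.2 is the familiar correspondence between variables and treewidth (Dvořák, 2010; Dell et al., 2018; Geerts & Reutter, 2022). The shifted grids in Section C come from proofs of Kolmogorov's superposition theorem (Ostrand, 1965). Spending one variable per marked vertex is standard for subgraph GNNs (Qian et al., 2022), and Eitan et al. (2025) relate marking to differentiation.

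Section D uses gadgets in the style of Cai et al. (1992), the linear-algebraic view of homomorphisms into them from Roberson (2022), and a progress measure in the style of Ben-Sasson & Wigderson (2001). The additional difficulty is that a polynomial of degree only $r$ must be $k$-WL-invariant for *all* features and still require $r$ more indices.

## B Details of Section 3

**Proof of Lemma 3.1.**

(1) On finitely many inputs, each occurrence of $h$ is evaluated at finitely many arguments. Replace it by a Hermite interpolation polynomial of order $r$ at those arguments, and apply the chain rule.

(2) Choose finitely many expressions that separate the types present, and compose them with an interpolating polynomial.

(3) By (2), the indicator of each type of extended tuple is an expression on these two inputs. Summing out the last variable shows that the type occurs equally often on both sides. ∎

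**Proof of Lemma 3.2.** For the first claim we use induction on the expression. We keep one point for each of the $k+1$ variables, with all points in one bag. Atoms, constants and linear combinations are immediate.

For a product, identify corresponding points of the two patterns and multiply the weights of identified vertices. A loop makes the value zero, and parallel edges may be merged. Attach both tree decompositions to a new bag consisting of the points.

For $\sum_{x_a}$, move point $a$ to a new isolated vertex of weight $1$, and again add a bag consisting of the points. At the end, forget the points of variables that are not free, dividing by $n$ for each.

For the second claim, root a tree decomposition at a bag containing the point, if there is one. Going down, assign variables to vertices so that vertices in a common bag receive different variables. Going up, multiply in each edge atom and weight once, and sum out each vertex other than the point when it leaves the bags. ∎

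## C Details of Section 4

### C.1 Proof of Theorem 4.1

**(a) implies (b).** The linear combinations in (b) form a subspace of a finite-dimensional space, hence a closed set. It therefore suffices to treat a smooth $k$-MPNN. By Lemmas 3.1(1) and 3.2, we may take it to be a weighted pattern of treewidth at most $k$ without points.

By the product rule, its derivative $\partial_{\mathbf v,\mathbf c}$ is a sum over tuples $\mathbf u\in V(F)^j$. Each term is a weighted pattern on the same graph $F$, with points $\mathbf u$ and differentiated weights. On $\mathcal C$ it has the form required in (b).

**(b) implies (a).** We round the features to a grid and evaluate the Taylor polynomial at the rounded point. Rounding is discontinuous at cell boundaries, so we blend several shifted grids.

*The grids.* Fix a compact set $K$ of features, a bounded open set $K'\supset K$, and $0<\delta<1$. Put $N=n\ell$ and $\eta=1/(4N+4)$. Let $d(t)$ be the distance from $t$ to $\frac12+\mathbb Z$. Choose two smooth functions:

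- a $1$-periodic $\psi:\mathbb R\to[0,1]$, equal to $0$ where $d\le\eta$ and to $1$ where $d\ge2\eta$;
- a function $\rho:\mathbb R\to\mathbb R$, equal to the nearest integer where $d\ge\eta/2$.

For $s\in\{0,\frac1{N+1},\dots,\frac N{N+1}\}$, set
$$\omega_s(X)=\prod_{v,c}\psi(X_{vc}/\delta-s),\qquad X^s_{vc}=\delta\bigl(s+\rho(X_{vc}/\delta-s)\bigr).$$
Each of the $N$ coordinates satisfies $d(X_{vc}/\delta-s)<2\eta$ for at most one of the $N+1$ shifts. Hence $W=\sum_s\omega_s\ge1$. By Newton's identities, $\omega_s$ is a polynomial in power sums over the vertices. It is therefore an expression with one index, and so is $\omega_s/W$.

Let $O_s$ be the open set of $X\in K'$ with $d(X_{vc}/\delta-s)>\eta/2$ for all $v,c$. It contains $K'\cap\operatorname{supp}\omega_s$. On $O_s$, the map $X\mapsto X^s$ is locally constant, has finite range, and moves each coordinate by at most $\delta/2$.

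*The Taylor polynomials.* On $O_s$, consider
$$P_s(G,X)=\sum_{j\le r}\frac1{j!}\sum_{\mathbf v,\mathbf c}\partial_{\mathbf v,\mathbf c}f(G,X^s)\prod_{a=1}^j(X-X^s)_{v_ac_a}.$$
We claim that it agrees there with a smooth $k$-MPNN.

Suppose first that $(G,X^s)$ lies in a fixed class $\mathcal C$. By (b), $P_s$ is a fixed linear combination of sums
$$\sum_{\mathbf v}\hom(F,\mathbf u;G,X^s,\mathbf v)\prod_a(X-X^s)_{v_ac_a}.$$
Each such sum is a weighted pattern on $F$ without points. The weight of $u$ tests the rounded label and includes the factors with $u_a=u$. The test can be chosen smooth, because only finitely many rounded labels occur. By Lemma 3.2, the sum is an expression in $\mathsf{TL}_{k+1}$.

Only finitely many classes $\mathcal C$ occur. Their indicators are expressions by Lemma 3.1(2), and substituting $X^s$ for $X$ adds no index. Multiplying by these indicators and adding proves the claim.

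*The error.* Extend each $P_s$ by the expression just constructed. Then $g=\sum_s(\omega_s/W)P_s$ is a smooth $k$-MPNN, and
$$g-f=\sum_s(\omega_s/W)(P_s-f).$$
Derivatives of order $a$ of $\omega_s/W$ are $O(\delta^{-a})$. By Taylor's theorem and uniform continuity, derivatives of order $b\le r$ of $P_s-f$ are $o(\delta^{r-b})$, uniformly on $O_s$. Leibniz's rule now shows that all derivatives of $g-f$ of order at most $r$ tend to zero uniformly on $K$ as $\delta\to0$. ∎

### C.2 Proof of Corollary 4.2 and Theorem 4.3

Lemmas 3.1(1,2) and 3.2 give the following fact.

(∗) *For $j\le k+1$, every function on $\mathcal C\times[n]^j$ that depends only on the $\equiv_k$-type is a linear combination of counts of treewidth at most $k$.*

For $j\le1$ the converse holds, by the second part of Lemma 3.2. Together with Theorem 4.1, this proves Corollary 4.2.

For Theorem 4.3, let $(G,X,\mathbf v)\equiv_{k+r}(H,Y,\mathbf w)$ with $|\mathbf v|=j\le r$. Fix $\mathbf c$ and reals $\varepsilon_1,\dots,\varepsilon_j$. Write an arbitrary smooth $k$-MPNN with the variables $x_{j+1},\dots,x_{j+k+1}$, and substitute
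$$\mathsf X_c(x)\ \longmapsto\ \mathsf X_c(x)+\sum_{a:\,c_a=c}\varepsilon_a\mathbf 1_{x=x_a}.$$
The result lies in $\mathsf{TL}_{k+r+1}$, so it agrees on the two triples. Writing $e_{vc}$ for the matrix units, we obtain
$$\Bigl(G,X+\sum_a\varepsilon_ae_{v_ac_a}\Bigr)\equiv_k\Bigl(H,Y+\sum_a\varepsilon_ae_{w_ac_a}\Bigr).$$
Thus $f$ agrees on these two inputs for all $\varepsilon_1,\dots,\varepsilon_j$. Differentiating once in each $\varepsilon_a$ at zero gives $\partial_{\mathbf v,\mathbf c}f(G,X)=\partial_{\mathbf w,\mathbf c}f(H,Y)$. Now apply (∗) and Theorem 4.1 at order $k+r$. ∎

### C.3 The Introductory Example

Let $G=C_3\sqcup C_4$, and suppose that $f(G,X)\ne0$ and $(G,X)\equiv_1(H,Y)$. Then $H$ is $2$-regular, so it is a copy of $G$ or of $C_7$.

On a $2$-regular graph with adjacency matrix $A$, iterating $X\mapsto X/2+AX/4$ converges at each vertex to the mean over its component. Every iterate is in $\mathsf{TL}_2$, so the two inputs have the same multiset of limits. For $(G,X)$ this multiset has two distinct values, with multiplicities $3$ and $4$. Hence $H\cong G$ and $f(H,Y)=f(G,X)$, so $f$ is $1$-WL-invariant.

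All vertices of $(G,0)$ have the same $1$-WL type, while their partial derivatives differ. Corollary 4.2 gives $\operatorname{ord}(1,1)>1$.

## D Proof of Theorem 4.4

The target will be built from a product of $r$ linear forms. When the product is nonzero, the features break enough symmetry for $k$-WL to identify the input. At $X=0$ this help is absent, and matching the $r$-th derivative requires a pattern that forces a certain linear relation.

### D.1 Graphs from Linear Systems

A *system* consists of:

- a base graph $B$, with a finite abelian group $U_b$ for each vertex $b$;
- for each edge $e=bb'$, homomorphisms $\alpha_{b,e}$ and $\alpha_{b',e}$ from $U_b$ and $U_{b'}$ to a common group;
- distinct *terminals* $t_1,\dots,t_r\in V(B)$, where each $U_{t_i}$ is cyclic of odd order greater than $1$ and carries a faithful character $\chi_i$.

Let $F$ be a graph with a homomorphism $u\mapsto b(u)$ to $B$, which we regard as a coloring. A *solution* of $F$ assigns $z_u\in U_{b(u)}$ to each vertex so that
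$$\alpha_{b(u),e}(z_u)+\alpha_{b(u'),e}(z_{u'})=0\tag{1}$$
for every edge $uu'$ lying over an edge $e$ of $B$. Given vertices $u_i$ of color $t_i$, we call $(F,\mathbf u)$ a *certificate* if every solution satisfies $\prod_i\chi_i(z_{u_i})=1$. In both systems below, $(B,\mathbf t)$ is itself a certificate, and we assume this from now on.

**The graph.** The graph $G$ has a *core vertex* $(b,z)$ of color $b$ for each $b\in V(B)$ and $z\in U_b$. Core vertices over an edge of $B$ are adjacent when they satisfy (1).

For all $b$ and $z,d\in U_b$, add a path of length three from $(b,z)$ to $(b,z+d)$. Its two new inner vertices have colors $(b,d,1)$ and $(b,d,2)$. The *block* of $b$ consists of its core vertices and these paths. Each block is connected. Within a block, a walk is determined by its start and its sequence of colors.

**The target.** Put
$$y_i=\sum_{z\in U_{t_i}}\chi_i(z)X_{(t_i,z)},\qquad f(G,X)=\operatorname{Re}(y_1\cdots y_r).$$
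The added paths force every automorphism of $G$ to act on each $U_b$ by a translation. These translations form a solution of $B$, so they preserve $y_1\cdots y_r$. We can therefore transport $f$ to all copies of $G$. On all other graphs we set $f=0$.

**Lemma D.1.** *If every certificate has treewidth at least $m$, then every smooth $(m-1)$-MPNN misses some $r$-th derivative of $f$ at $(G,0)$ by at least $1/2$.*

*Proof.* For a function $T$ on $r$-tuples of vertices, let
$$\Lambda(T)=\mathop{\mathbb E}_{z_i\in U_{t_i}}\Bigl[T\bigl((t_1,z_1),\dots,(t_r,z_r)\bigr)\prod_i\overline{\chi_i(z_i)}\Bigr],$$
with independent uniform $z_i$. Since $\chi_i^2\neq1$, the $r$-th derivative of $f$ has $\Lambda=1/2$. By Theorem 4.1, it suffices to show that $\Lambda$ vanishes on every count $\hom(F,\mathbf u;G,0,\cdot)$ of treewidth less than $m$.

Suppose it does not. Then each $u_i$ has color $t_i$, and the homomorphisms $F\to G$ form a coset of a subgroup. This subgroup is defined by (1) on edges between blocks, and by equalities on edges within blocks. A character has nonzero sum on a coset only if it is trivial on the subgroup. Contracting all edges of $F$ within blocks therefore yields a certificate. Contraction does not increase treewidth, a contradiction. ∎

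**Lemma D.2.** *The function $f$ is $k$-WL-invariant in each of the following cases.*
1. *$k=1$, and distinct core vertices in a nonterminal block have different neighborhoods in the terminal blocks.*
2. *$k\ge2$, and $B$ minus its terminals has treewidth at most $k$.*

*Proof.* Suppose that all $y_i\ne0$ and $(G,X)\equiv_k(H,Y)$. It suffices to show that the two inputs are isomorphic.

The feature at the end of a walk in a block, with prescribed colors, is a two-index expression of its start. So if $(t_i,z)$ and $(t_i,z')$ have the same type, the features on $U_{t_i}$ have period $z-z'$. Then $y_i=\chi_i(z-z')y_i$, and faithfulness gives $z=z'$. An inner vertex is determined by its color and its core neighbor. Hence every vertex in a terminal block has a unique type.

In case 1, it follows that all vertices have unique types. By Lemma 3.1(3), the type-preserving bijection to $H$ is an isomorphism.

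In case 2, choose a representative $v_b$ in each block. Traverse a tree decomposition of $B$ minus its terminals, applying Lemma 3.1(3). This gives vertices $v'_b$ of $H$ such that the two tuples belonging to each bag are equivalent. For a terminal $b$, let $v'_b$ be the unique vertex with the type of $v_b$. We then have
$$(v_a,v_b)\equiv_k(v'_a,v'_b)\quad\text{whenever }a=b\text{ or }ab\in E(B).$$
For edges at a terminal, this follows from Lemma 3.1(3) and uniqueness.

Walks with prescribed colors and both endpoints free are expressible with three indices. So a vertex $v$ in block $b$ is determined by the type of $(v_b,v)$. Let $\tau(v)$ be the unique vertex of $H$ with $(v_b,v)\equiv_k(v'_b,\tau(v))$. The map $\tau$ is injective and preserves labels.

Let $v$ and $w$ lie in equal or adjacent blocks $a$ and $b$. Extend $(v_a,v_b)$ by $v$, drop $v_a$, and extend by $w$. By uniqueness, the corresponding extensions in $H$ are $\tau(v)$ and $\tau(w)$. Thus $(v,w)\equiv_k(\tau(v),\tau(w))$, so $\tau$ preserves edges and non-edges between these blocks.

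Between other blocks neither graph has an edge, because the number of edges between two colors is a two-index expression. Hence $\tau$ is an isomorphism. ∎

It remains to give systems whose certificates have large treewidth. We always use tree decompositions in which no bag is contained in an adjacent bag. In such a decomposition of width at most $\kappa$, adjacent bags share at most $\kappa$ vertices.

### D.2 The Case $k=1$

Let $B$ be the complete graph on the terminals and one *hub*. Choose distinct odd primes $p_0$ and $p_{ij}=p_{ji}$ for $i\ne j$. Set
$$U_{t_i}=\mathbb Z_{p_0}\times\prod_{j\ne i}\mathbb Z_{p_{ij}},\qquad U_{\rm hub}=\Bigl\{z\in\mathbb Z_{p_0}^r:\sum_iz_i=0\Bigr\}.$$
Let $\chi_i$ be the product of the standard characters of the factors. On the edge $t_it_j$, both maps project to $\mathbb Z_{p_{ij}}$. On the edge from $t_i$ to the hub, the maps project to $\mathbb Z_{p_0}$ and to coordinate $i$, respectively. Then $(B,\mathbf t)$ is a certificate, and Lemma D.2(1) applies.

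Let $(F,\mathbf u)$ be a certificate. Its equations split according to the primes, which has two consequences.

First, $u_i$ and $u_j$ are joined by a path using only the colors $t_i$ and $t_j$. Otherwise, assign the $\mathbb Z_{p_{ij}}$-coordinates $1$ and $-1$ to the two colors in the component of $u_i$ in that subgraph, and zero everywhere else. This solution violates the certificate condition.

Second, modulo $p_0$, the form $\sum_iz_{u_i}$ is a linear combination of the equations on hub edges. Compare coefficients. At each hub-colored vertex $u$, the multipliers on edges towards color $t_i$ have a sum $\mu_u$ that is independent of $i$. At a vertex of color $t_i$, the multipliers sum to $1$ if the vertex is $u_i$, and to $0$ otherwise. In particular, $\sum_u\mu_u=1$.

Suppose that $F$ has a tree decomposition of width at most $r-1$. The intersection of two adjacent bags misses some terminal color. By the first consequence, the points $u_i$ of all missing colors lie on the same side. Orient the tree edge towards that side, and let $\beta$ be a bag with no outgoing edge.

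If $\beta$ missed a color $t_i$, the tree edge towards $u_i$ would be outgoing. So $\beta$ consists of exactly one vertex of each terminal color.

Consider a branch of the tree at $\beta$, and call its vertices outside $\beta$ *interior*. Its intersection with $\beta$ misses some color $t_i$, and by the orientation $u_i$ is not interior. Every edge between the hub color and $t_i$ that has one interior end has two. Summing the multipliers of these edges in two ways shows that the $\mu_u$ of the interior hub vertices sum to zero.

Every hub vertex is interior to exactly one branch. This contradicts $\sum_u\mu_u=1$. Hence every certificate has treewidth at least $r$, and Lemma D.1 proves Theorem 4.4 for $k=1$.

### D.3 The Case $k\ge2$

**The system.** Put $\kappa=k+r-1$, and define
$$K_0=\kappa+r(\kappa+1),\qquad K_1=(\kappa+1)(K_0+\kappa+1),\qquad T_0=K_0,$$
$$A_h=rT_{h-1}+K_1,\qquad T_h=r(A_h+K_1+1)+\kappa\qquad(1\le h\le r).$$
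Let $J>T_r+K_1+K_0$ be a multiple of $r$.

The base graph has *main vertices* $1,\dots,J(k+1)$. Two of them are adjacent if they differ by at most $k$. For each $j\in[J]$ there is also an *ear* $w_j$, whose *kind* is the $i\in[r]$ with $i\equiv j\pmod r$. The ear is adjacent to $t_i$ and to its two *ends*, the main vertices $j(k+1)-k$ and $j(k+1)$.

The two ends are adjacent and $k\ge2$, so $B$ minus its terminals has treewidth $k$.

We work over a prime field $\mathbb F_q$. For a nonterminal $b$ with set of incident edges $E(b)$, let
$$U_b=\Bigl\{z\in\mathbb F_q^{E(b)}:\sum_ez_e=0\Bigr\},\qquad\alpha_{b,e}(z)=z_e.$$
Each terminal has the group $\mathbb F_q$ with its standard additive character. Its map on the edge to $w_j$ is $z\mapsto c_jz$. We require the coefficients $c_j$ of each kind to sum to $1$.

Adding all equations of $B$ gives $\sum_iz_{t_i}=0$. So $(B,\mathbf t)$ is a certificate, and Lemma D.2(2) applies.

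**Choice of coefficients.** For a set $L$ of ears, let $c(L)$ be the sum of its coefficients. For $P\subseteq[r]$, let $\gamma_P(L)\in\mathbb F_q^P$ list these sums separately for each kind in $P$. We require two properties.

- **(G1)** Let $L_0,\dots,L_d$ be disjoint sets of ears, where $L_0$ and $L_1$ each contain every kind in $P$, and let $\epsilon\in\{0,1\}^P$. If $\gamma_P(L_1)$ lies in the span of $\epsilon,\gamma_P(L_2),\dots,\gamma_P(L_d)$, then this span is all of $\mathbb F_q^P$.
- **(G2)** The values $c(I)$ are pairwise distinct as $I$ ranges over all nonempty proper subsets of the ears of a kind, for all kinds together.

Choose the coefficients uniformly, subject to the $r$ sum constraints. Given the coefficients outside $L_0\cup L_1$, the vector $\gamma_P(L_1)$ is uniform. So each instance of (G1) fails with probability at most $1/q$. Each instance of (G2) excludes one nontrivial affine equation, and fails with probability $1/q$. The number of instances does not depend on $q$, so both properties can be met for a large prime $q$.

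**A measure of progress.** Let $(F,\mathbf u)$ be a certificate. Then $\sum_iz_{u_i}$ is a linear combination of the equations (1). Fix its multipliers, one for each edge of $F$. Each $u_i$ must have an incident edge, and we fix one such edge $e_i$.

For $D\subseteq E(F)$ and $e\in E(B)$, let $\lambda^D(e)$ be the sum of the multipliers of the edges of $D$ over $e$. The *boundary* of $D$ consists of the vertices incident with both $D$ and its complement. Call $D$ *narrow* if its boundary has at most $\kappa$ vertices.

If a color does not occur on the boundary, every vertex of that color has all or none of its edges in $D$. Comparing coefficients at these vertices gives two rules.

- **(R1)** If the nonterminal color $b$ does not occur on the boundary, then $\lambda^D$ is constant on $E(b)$.
- **(R2)** If $t_i$ does not occur on the boundary, then $\sum_{j\text{ of kind }i}c_j\lambda^D(t_iw_j)\in\{0,1\}$. The value $1$ requires $e_i\in D$.

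For an ear $w_j$ of kind $i$, put $\mu_j^D=\lambda^D(t_iw_j)$. Let $\sigma(D)$ be the number of $j$ with $\mu^D_j\ne0$. The vector $\mu^D$ is additive over disjoint unions, so $\sigma$ is subadditive. Also $\sigma(D)\le|D|$.

For $D=E(F)$, rule (R1) makes all $\mu_j^D$ equal, and the sums in (R2) equal $1$. Hence $\sigma(E(F))=J$.

**Lemma D.3.** *Let $D$ be narrow, with $K_0<\sigma(D)<J-K_0$. Then there are a kind $i$ with $e_i\in D$ and a nonempty proper subset $I$ of the ears of kind $i$ such that*
$$|I|\le\sigma(D)\le r(|I|+1)+\kappa,$$
*and all but at most $\kappa$ of the nonzero $\mu_j^D$ equal $1/c(I)$.*

*Proof.* Let $S$ be the set of boundary colors, so $|S|\le\kappa$. Deleting $S$ from the graph on the main vertices leaves at most $\kappa+1$ components. They are linearly ordered, and any two are separated by $k$ consecutive deleted vertices. By (R1), $\lambda^D$ takes one value $\mu_C$ on all edges of $B$ incident with a component $C$.

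An ear is *bound* to $C$ if it is not in $S$ and has an end in $C$. In that case $\mu_j^D=\mu_C$, by (R1). The component is unique because the two ends are adjacent. All other ears are *loose*. A loose ear lies in $S$ or has both ends in $S$, so there are at most $\kappa$ of them.

Let $p$ be the number of components with a bound ear. Let $P$ be the set of kinds $i$ such that $t_i\notin S$ and no ear of kind $i$ is loose.

*Step 1: two large components.* More than $K_0$ ears have $\mu_j^D\ne0$, and more than $K_0$ have $\mu_j^D=0$. So there are components $C_1$ and $C_0$, each with at least $r$ bound ears, such that $\mu_{C_1}\ne0$ and $\mu_{C_0}=0$. In particular, $p\ge2$.

The ears bound to one component form an interval, apart from loose ears. Hence $C_0$ and $C_1$ each have a bound ear of every kind in $P$.

*Step 2: a lower bound on $|P|$.* Between each consecutive pair of the $p$ components, select a run of $k$ consecutive deleted vertices. The two ends of an ear cannot lie in one run, because they differ by $k$. Nor can they lie in different runs. One of the $p$ components would then lie strictly between them, where no ear has an end.

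Every loose ear thus accounts for its own nonterminal element of $S$ outside the runs. It follows that
$$|P|\ge r-\bigl(\kappa-k(p-1)\bigr)=k(p-2)+1.\tag{2}$$

*Step 3: an upper bound on $|P|$.* Let $L_C$ be the set of ears bound to $C$. Rule (R2) gives
$$\sum_C\mu_C\,\gamma_P(L_C)=\epsilon\in\{0,1\}^P.$$
Since $\mu_{C_0}=0\ne\mu_{C_1}$, the vector $\gamma_P(L_{C_1})$ lies in the span of $\epsilon$ and the vectors of the other $p-2$ components. By (G1),
$$|P|\le p-2+\mathbf 1_{\epsilon\ne0}.$$
As $k\ge2$, this and (2) force $p=2$, $P=\{i\}$ for some $i$, and $\epsilon=1$. By (R2), $e_i\in D$.

Let $I$ be the set of ears of kind $i$ bound to $C_1$. It is nonempty and proper by Step 1, and $\mu_{C_1}c(I)=1$. Every nonzero $\mu_j^D$ belongs to an ear that is loose or bound to $C_1$. The latter ears lie in an interval with exactly $|I|$ ears of kind $i$, which has length less than $r(|I|+1)$. The stated bounds follow. ∎

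**The treewidth bound.** Suppose that $F$ has a tree decomposition of width at most $\kappa$. Root it, and assign each edge of $F$ to one bag containing its ends. For a node $x$, let $D_x$ be the set of edges assigned to its subtree. Each $D_x$ is narrow. Let $h(x)$ be the number of $i$ with $e_i\in D_x$. We claim that
$$\sigma(D_x)\le T_{h(x)}\quad\text{for every node }x.\tag{3}$$
At the root this gives $J\le T_r$, the desired contradiction.

Suppose that (3) fails at $x$ but holds at all its proper descendants.

*Children with $h=0$ contribute little.* Let $y$ be $x$ or a descendant of $x$, with bag $\beta$. Assign each child of $y$ with $h=0$ to a vertex of $\beta$ missing from the child's bag. This forms at most $\kappa+1$ groups.

Any union of edge sets from one group is narrow and contains no $e_i$. Add the children of a group one at a time. If the union so far has $\sigma\le K_0$, the next union has $\sigma\le2K_0<J-K_0$. Lemma D.3 then forces $\sigma\le K_0$ again. At most $(\kappa+1)^2$ edges are assigned to $y$ itself, so
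$$\sigma\Bigl(D_y\setminus\bigcup_{y'\text{ child of }y,\ h(y')\ge1}D_{y'}\Bigr)\le K_1.\tag{4}$$
If $h(x)=0$, then (4) and Lemma D.3 give $\sigma(D_x)\le K_0$. So we must have $h:=h(x)\ge1$.

*Progress stalls along a path with constant $h$.* Let $x=x_0,x_1,\dots,x_s$ be the maximal downward path of nodes with this value of $h$. By (4),
$$\sigma(D_{x_s})\le A_h,\qquad\sigma(D_{x_a}\setminus D_{x_{a+1}})\le K_1\quad(0\le a<s).$$
Let $x_0,\dots,x_b$ be the maximal initial segment on which $\sigma>A_h$. It is nonempty because $\sigma(D_x)>T_h\ge A_h$. Moreover, $b<s$ and $\sigma(D_{x_b})\le A_h+K_1$.

On this segment $\sigma\le T_h+K_1<J-K_0$. Lemma D.3 therefore applies at every node of the segment and gives sets $I_0,\dots,I_b$.

Consecutive vectors $\mu^{D_{x_a}}$ differ in at most $K_1$ coordinates. Each has more than $A_h\ge K_1+2\kappa$ nonzero coordinates, all but at most $\kappa$ of which equal $1/c(I_a)$. Hence $c(I_a)=c(I_{a+1})$, and (G2) gives $I_0=\dots=I_b$. Therefore
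$$\sigma(D_x)\le r(|I_b|+1)+\kappa\le r(A_h+K_1+1)+\kappa=T_h.$$
This contradicts the choice of $x$ and proves (3).

Every certificate thus has treewidth at least $\kappa+1=k+r$. Lemma D.1 completes the proof of Theorem 4.4. ∎

## E Details of Section 5

**Consequence 1.** As a limit of expressions, $V_{vc}(G,X)$ depends only on $c$ and the type of $(G,X,v)$. A potential for $V$ is
$$f(G,X)=\int_0^1\sum_{v,c}V_{vc}(G,tX)\,X_{vc}\,dt .$$
If $(G,X)\equiv_k(H,Y)$, Lemma 3.1(3) gives a type-preserving bijection of vertices. Scaling the features by $t$ is a substitution that adds no index, so the same bijection preserves types for every $t$. The two integrands therefore agree, and $f$ is $k$-WL-invariant. Corollary 4.2 now applies.

**Consequence 2.** Under the hypothesis, isomorphism invariance and $k$-WL invariance coincide, so this is Theorem 4.3.

**Consequence 3.** Apply the Landau-Kolmogorov interpolation inequality on the cube,
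$$\|u\|_{C^r}\le C_{n,r}\,\|u\|_{C^0}^{1/(r+1)}\,\|u\|_{C^{r+1}}^{r/(r+1)},$$
to $u=(g-f)(G,\cdot)$. The left side is at least $1/2$ by Theorem 4.4, and $\|u\|_{C^0}\le\varepsilon$.

**Consequence 4.** If all vertex types are distinct, the type-preserving bijection between any two inputs of the class is an isomorphism. So $\partial_{\mathbf v,\mathbf c}f$ depends only on $\mathbf c$ and the individual types of $v_1,\dots,v_j$. By (∗), the indicator of each vertex type is a linear combination of one-point counts of treewidth at most $k$. A product of such counts is the count of a disjoint union, which again has treewidth at most $k$. This is condition (b).
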